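# How Stochastic Two-Point Search Leaves Local Minima: A Curvature Law for Exit Times and Long-Run Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods update a model from function values alone. The Stochastic Two-Point (S2P) method of Pang and Zhou must move at every step, even when both trial points are worse than the current one. We ask whether this lets it leave a local minimum, and where it then spends its time. For a constant step size $\alpha\to0$ and directions uniform on the sphere, we prove that the mean exit time from a well is $\alpha^{-(2W+o(1))/\alpha^2}$. The barrier is $W=\int dt/\Lambda(t)$, where $\Lambda(t)$ is the largest second derivative of the objective in a direction tangent to its contour at height $t$. The same integral determines the long-run distribution. Normal directions give exit times $\exp(\Theta(\alpha^{-2}))$, with an exact variational constant, while Rademacher directions never escape. We also determine the effect of the sign trick, which can lower the barrier once the smoothing parameter is of order $\sqrt\alpha$.

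## 1 Introduction

Zeroth-order optimization has become a practical way to fine-tune large models without backpropagation [3]. One of its simplest methods is the Stochastic Three Points (STP) method [2]. Pang and Zhou [1] saved one function evaluation by deleting the current point from its comparison:

$$
\begin{aligned}
\text{STP: }&\ x_{k+1}=\arg\min\{f(y):y\in\{x_k+\alpha s_k,\ x_k-\alpha s_k,\ x_k\}\},\\
\text{S2P: }&\ x_{k+1}=\arg\min\{f(y):y\in\{x_k+\alpha s_k,\ x_k-\alpha s_k\}\}.
\end{aligned}
$$

They obtain the usual $\mathcal O(d/\epsilon^2)$ bound for finding a stationary point, and their analysis treats normal, uniform and Rademacher directions alike. They also introduce a *sign trick*, in which the comparison is made at a radius $\rho$ different from $\alpha$.

Deleting the third point has another consequence. With small bounded steps, STP stays forever in the well where it starts, but S2P can go uphill. *How long does S2P need to climb out of a well, and which well does it prefer?*

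The standard small-noise theory does not answer this, because S2P never goes uphill to first order. It climbs only when $s_k$ is within an angle $\mathcal O(\alpha)$ of being tangent to a level set. Such a step has probability of order $\alpha$ and gains about $\frac{\alpha^2}{2}\nabla^2f[s_k,s_k]$. Travelling along a level set is much cheaper, so the iterate can climb at the most favorable point of each contour. We prove that this mechanism gives the exact exponent.

Our contributions are as follows.

- For uniform directions, we find the logarithmic asymptotics of the mean exit time from every well, including the constant. We also prove a large deviation principle for the long-run distribution, with an explicit potential.
- We show that the three direction laws have different exit scales: $\exp(\Theta(\alpha^{-2}\log\frac1\alpha))$, $\exp(\Theta(\alpha^{-2}))$ and infinity.
- For uniform directions, we find the barrier under the sign trick whenever $\rho^2/\alpha$ has a finite limit. It involves third derivatives averaged around closed curves.
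- We bound the barrier by the width of the well, whatever its depth. In the plane it is at most the area divided by $2\pi$.

## 2 Related work

Nonconvex analyses of comparison-based search mainly concern first- or second-order stationary points [1, 2, 4, 5]. S2P can also be viewed as a non-elitist evolution strategy with mirrored sampling [6]. Whether non-elitism helps with local optima has been studied on discrete benchmarks [7].

The closest general results concern SGD. Building on Freidlin–Wentzell theory [8], Azizian, Iutzeler, Malick and Mertikopoulos determine its long-run distribution [9] and global convergence time [10] on the scale $\exp(E/\alpha)$. They assume finite transition costs between critical points. For S2P every uphill transition has infinite cost on that scale, and we identify the scale that replaces it. A ratio of depth to sharpness also appears in the diffusion model of SGD in [11].

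The closest result on the S2P recursion itself comes from vector balancing. For $f=\|x\|^2$, S2P is the two-bin inner product rule of Aru, Narayanan, Scott and Venkatesan [12]. For inputs uniform in a ball, they show that its largest excursion by time $T$ has order $\sqrt{\log T/\log\log T}$. This identifies the scale, up to constants, for one round well. We obtain the constant and treat nonconvex landscapes with many wells. We borrow their use of nearly orthogonal steps.

The link between forced two-sided moves and curvature comes from Spencer's balancing game [13] and the work of Kohn and Serfaty [14]; see also [15]. Our Rademacher result applies the perceptron cycling theorem of Block and Levin [16]; see [17] for recent work on greedy sequences. The corrector in Appendix B.2 is the construction used for Mañé's critical value [18].

## 3 Stochastic Two-Point Search in a Landscape of Wells

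We first define the barrier. We then treat uniform directions, followed by the other two laws.

Throughout, $\|\cdot\|$ is the Euclidean norm, and limits are taken as $\alpha\to0$ with $f$ and $d$ fixed. Positive constants $c,C$ do not depend on $\alpha$. A vector is *tangent* at $x$ if it is orthogonal to $\nabla f(x)$. We write $P\Phi(x)=\mathbb E[\Phi(x_1)\mid x_0=x]$.

**Assumption 3.1.** We have $d\ge2$, $f\in C^\infty(\mathbb R^d)$, and $f(x)\to\infty$ as $\|x\|\to\infty$. There are finitely many critical points. They are nondegenerate, their values are distinct, and none is a local maximum.

**Assumption 3.2.** The function satisfies $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ and $\liminf_{\|x\|\to\infty}\|\nabla f(x)\|>0$.

Assumption 3.1 is always in force. Its last condition holds, for example, if $f$ is strictly convex in one coordinate. Assumption 3.2 is needed only for Theorem 3.9.

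**Definition 3.3.** For $t\ge f(x)$, let $S_t(x)$ be the connected component of $\{f\le t\}$ containing $x$.

- If $t$ is a regular value, $\Gamma_t(x)=\partial S_t(x)$ is a **contour**.
- A **band** is a family $(\Gamma_t(x))_{a\le t\le b}$ with no critical value in $[a,b]$.
- A **well** is a component $D$ of some set $\{f<h\}$. Its exit time is $\tau_D=\min\{k:x_k\notin D\}$.

A well may contain several minima, and $h$ may be the value of a saddle.

### 3.1 S2P and Its Barrier

Put
$$\gamma(x,s)=\frac{f(x+\rho s)-f(x-\rho s)}{2\rho}.$$

> **Algorithm 1** (constant-step S2P, with optional sign trick). For $k=0,1,\dots$:
> 1. Draw an independent direction $s_k$.
> 2. Set $u_k=s_k$ if $\gamma(x_k,s_k)\le0$, and $u_k=-s_k$ otherwise.
> 3. Set $x_{k+1}=x_k+\alpha u_k$.

We assume $\rho^2/\alpha\to\kappa\in[0,\infty)$. Plain S2P has $\rho=\alpha$ and hence $\kappa=0$. Define
$$q(x,u)=\nabla^2f(x)[u,u]-\frac\kappa3\nabla^3f(x)[u,u,u].$$
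Since $\gamma(x,u)=\langle\nabla f(x),u\rangle+\frac{\rho^2}{6}\nabla^3f(x)[u,u,u]+\mathcal O(\rho^4)$, Taylor's formula gives
$$f(x+\alpha u)-f(x)=\alpha\gamma(x,u)+\frac{\alpha^2}{2}q(x,u)+o(\alpha^2),\tag{1}$$
uniformly for unit $u$ and bounded $x$.

**Definition 3.4.** The **sharpness** of a contour $\Gamma$ is
$$\Lambda(\Gamma)=\sup_\zeta\ \frac1{|\zeta|}\int_0^{|\zeta|}q(\zeta(r),\dot\zeta(r))\,dr,$$
where $\zeta$ ranges over closed, piecewise smooth, unit-speed curves in $\Gamma$ of length $|\zeta|>0$.

Traversing a short arc in both directions cancels the cubic term. Therefore
$$\Lambda(\Gamma)\ge\max\{\nabla^2f(x)[u,u]:x\in\Gamma,\ u\text{ unit and tangent at }x\},\tag{2}$$
with equality when $\kappa=0$.

**Definition 3.5.** For $t\ge f(x)$ and a well $D$ of height $h$, set
$$J(x,t)=\int_{f(x)}^t\frac{dr}{\Lambda(\Gamma_r(x))},\qquad W(D)=\sup_{x\in D}J(x,h).$$
We call $W(D)$ the **barrier**. The **potential** $U$ is defined by $\min U=0$ and
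$$U(x)-U(y)=J(y,H)-J(x,H)\quad\text{for all large }H.$$

Lemma A.1 shows that these quantities are well defined and that $U$ is continuous. Informally, $U$ rescales the heights in each well so that every contour has sharpness one.

### 3.2 S2P under the Uniform Distribution

Here $s_k$ is uniform on the unit sphere, and
$$\beta=\frac{2\log(1/\alpha)}{\alpha^2}.$$
Lemma 3.6 constructs ways to climb, and Lemma 3.7 shows that no cheaper way exists. Together they give our main results, Theorems 3.8 and 3.9.

A *plan with constant $c$* requests before each step, as a function of the past, a set of directions of measure at least $c\alpha$. It is *followed* if every $s_k$ lies in the requested set.

Let $\operatorname{cost}(x,y)$ be the infimum of all $a\ge0$ with the following property. For every neighborhood $B$ of $y$, there are a neighborhood $A$ of $x$ and $c>0$ such that, for all small $\alpha$ and from every point of $A$, following some plan with constant $c$ leads into $B$ within $2a/\alpha^2$ steps. Such a plan succeeds with probability at least
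$$(c\alpha)^{2a/\alpha^2}=e^{-\beta(a+o(1))}.\tag{3}$$

**Lemma 3.6 (Ascent bound).**

(a) Let $\Gamma_t=\partial S_t$ be a contour. Then $\operatorname{cost}(x,y)=0$ for all $x\in\Gamma_t$ and $y\in S_t$. The plans can be kept in any given neighborhood of $S_t$.

(b) If $t>f(x)$ is a regular value and $y\in S_t(x)$, then $\operatorname{cost}(x,y)\le J(x,t)$.

See Appendix B.1 for the proof.

**Lemma 3.7 (Drift bound).** Let $(\Gamma_t)_{a\le t\le b}$ be a band, let $\lambda(t)>\Lambda(\Gamma_t)$ be smooth, and put $\psi(t)=\int_a^t dr/\lambda(r)$. There are continuous functions $\Phi=\Phi_\alpha:\mathbb R^d\to[1,e^{\beta\psi(b)}]$ with the following properties.

- On the band, $\beta^{-1}\log\Phi\to\psi(f)$ uniformly.
- Outside an $\mathcal O(\alpha)$-neighborhood of the band, $\Phi=1$ on $S_a$ and $\Phi=e^{\beta\psi(b)}$ off $S_b$.
- For every neighborhood $N$ of $\Gamma_a$ and all small $\alpha$,
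$$P\Phi-\Phi\le\mathbf 1_N-\tfrac14\Phi\,\mathbf 1_{\{4\le\Phi<e^{\beta\psi(b)}\}}.\tag{4}$$

See Appendix B.2 for the proof.

**Theorem 3.8 (Exit time).** For every well $D$ and every $x_0\in D$,
$$\lim_{\alpha\to0}\frac{\alpha^2}{2\log(1/\alpha)}\log\mathbb E\tau_D=W(D).$$

**Theorem 3.9 (Long-run distribution).** Suppose also that Assumption 3.2 holds. Fix $x_0$, take horizons $K=K(\alpha)$ with $\beta^{-1}\log K\to\infty$, and let $\mu(E)=\frac1K\sum_{k<K}\mathbb P(x_k\in E)$. For every Borel set $E$,
$$-\inf_{\operatorname{int}E}U\le\liminf_{\alpha\to0}\frac{\log\mu(E)}\beta\le\limsup_{\alpha\to0}\frac{\log\mu(E)}\beta\le-\inf_{\overline E}U.$$
In particular, $\mu$ concentrates on the minimizers of $U$.

Both theorems are proved in Appendix B.3. The next result, proved in Appendix B.4, shows that no amount of depth gives a narrow well a large barrier.

**Proposition 3.10 (Width bounds).**

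(a) If the orthogonal projection of $D$ onto some two-dimensional plane lies in a disc of radius $R$, then $W(D)\le R^2/2$.

(b) If $d=2$, then $W(D)\le\operatorname{area}(D)/(2\pi)$.

Both bounds are attained by $f=\|x\|^2/2$.

**Remark 3.11 (Effect of the sign trick).** If $\rho=o(\sqrt\alpha)$, the sign trick changes neither $W$ nor $U$. If $\kappa>0$, then by (2) it cannot raise any barrier. Section 4 shows that it can strictly lower one for every $\kappa>0$, so the scale $\sqrt\alpha$ is sharp.

### 3.3 S2P under the Normal and Rademacher Distributions

Here $\rho=\alpha$, and $W$ is computed with $\kappa=0$.

With normal directions, a long jump and a slow climb have costs of the same order, so the barrier must allow both. Call a chain $y_0,\dots,y_m$ *admissible* if $f(y_{i+1})\le f(2y_i-y_{i+1})$ for all $i<m$. For a well $D$, put
$$V(y)=\inf\Big\{\tfrac12\sum_{i<m}\|y_{i+1}-y_i\|^2:\ \text{admissible chains with }m\ge0,\ y_0=y,\ y_m\notin D\Big\}.$$

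**Theorem 3.12 (Normal directions).** Let $s_k\sim\mathcal N(0,I)$. Suppose that $\overline D$ contains exactly one critical point $x^\star$, and let $x_0=x^\star$. Then
$$\lim_{\alpha\to0}\alpha^2\log\mathbb E\tau_D=W_{\mathcal N}:=\sup_{r>0}\ \inf_{\|y-x^\star\|<r}V(y).$$
Moreover $0<W_{\mathcal N}\le W(D)$, and $W_{\mathcal N}=W(D)$ if $f$ is quadratic.

**Theorem 3.13 (Rademacher directions).** Let $s_k\in\{\pm1\}^d$, and let $x_0=x^\star$ be a local minimum. There is a constant $C$ such that, for all small $\alpha$ and every sequence of directions, $\sup_k\|x_k-x^\star\|\le C\alpha$.

Both theorems are proved in Appendix C.

## 4 Examples

We evaluate the formulas on three families of objectives.

**Quadratic wells.** Let $f=\frac12x^T\mathbf Hx$ with $\mathbf H\succ0$ and largest eigenvalue $\lambda_1$. A top eigenvector is tangent at every point orthogonal to it, so $\Lambda=\lambda_1$ on every contour. Starting at the minimum, the exit time from $\{f<h\}$ behaves as follows.

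| Method | $\log\mathbb E\tau_D$ for small $\alpha$ |
|---|---|
| S2P, normal | $(1+o(1))\,h/(\lambda_1\alpha^2)$ |
| S2P, uniform | $(2+o(1))\,h\log(1/\alpha)/(\lambda_1\alpha^2)$ |
| S2P, Rademacher | $\infty$ |
| STP, any law | $\infty$ |

**Two wells.** Let $f(x,y)=g(x)+\frac12\|y\|^2$ on $\mathbb R\times\mathbb R^{d-1}$, and take $\kappa=0$. Form $g$ by joining two parabolas of second derivatives $\lambda_1,\lambda_2\ge1$ with a narrow smooth cap. Choose the cap to have a nondegenerate maximum, with $g''\le\lambda_i$ on side $i$ of it. Let the minima lie at depths $\Delta_1\ne\Delta_2$ below this maximum.

Every contour in well $i$ has a point where $x$ equals the $i$-th minimizer of $g$, and the first coordinate vector is tangent there. Thus $\Lambda=\lambda_i$, and the barrier is $\Delta_i/\lambda_i$. By Theorem 3.9, S2P with uniform directions selects the well with the larger ratio of depth to sharpness. For $(\Delta_1,\lambda_1)=(2,4)$ and $(\Delta_2,\lambda_2)=(1,1)$, it selects the worse minimum.

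**The sign trick.** Let $d\ge3$ and $f(x)=\sum_i(e^{x_i}-x_i-1)$, which satisfies Assumption 3.2 with $L_0=L_1=1$. Every contour contains a point $a(1,\dots,1)$ with $a>0$.

Take $(-2,1,1,0,\dots,0)/\sqrt6$ and the two vectors obtained by cycling its first three coordinates. These unit vectors are tangent at that point, sum to zero, and each has $q=e^a(1+\kappa/(3\sqrt6))$. Small triangles with these limiting directions give
$$\Lambda\ge1+\frac{\kappa}{3\sqrt6},\qquad W(\{f<h\})\le\frac{h}{1+\kappa/(3\sqrt6)}.$$
For $\kappa=0$, the sharpness tends to $1$ as $t\downarrow0$. Hence every $\kappa>0$ strictly lowers the barrier, and the barrier tends to zero as $\kappa\to\infty$.

## 5 Conclusion

Removing the third point makes S2P with uniform directions a method that explores every well. We determined its exit times and long-run distribution, with and without the sign trick, in terms of the sharpness of contours. The direction law, which does not affect the order of the stationarity bound, decides whether escape occurs and on what scale.

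**Future work.** It would be useful to treat decreasing step sizes, the regime $\rho^2/\alpha\to\infty$, and the long-run distribution under normal directions.

**Limitation.** 1) The results are logarithmic asymptotics in fixed dimension, and the exit times far exceed training horizons when $\alpha$ is small. 2) We assume exact function values and a constant step, so minibatch noise and the $\gamma$-clipping of [1] are not covered. 3) Assumption 3.1 excludes manifolds of minima and equal critical values.

## Appendix A. Technical lemmas

We use two standard facts.

First, on a band the flow of $\nabla f/\|\nabla f\|^2$ carries contours diffeomorphically onto one another, and $S_b$ is the union of $S_a$ and the band [19, §3]. It follows that $\{f\le H\}$ is connected when $H$ exceeds all critical values. Likewise, for a well $D$ of height $h$, the set $D\cap\{f\le a\}$ is connected when $a<h$ and $[a,h)$ contains no critical value.

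Second, let $\Pi$ be an orthogonal projection of rank at least two. Suppose that a regular point $y$ locally maximizes $\|\Pi(\cdot-z)\|$ on $\{f\le f(y)\}$, with value $R>0$. The first- and second-order Lagrange conditions give
$$\frac{\nabla f(y)}{\|\nabla f(y)\|}=\frac{\Pi(y-z)}R,\qquad \nabla^2f(y)[u,u]\ge\frac{\|\nabla f(y)\|}{R}\tag{5}$$
for every unit tangent $u$ in the range of $\Pi$.

**Lemma A.1.** Contours are connected. The function $\Lambda$ is continuous along bands, and it is bounded below by a positive constant on contours of bounded height. The potential $U$ is well defined and continuous.

*Proof.* By the Jordan–Brouwer theorem, each component $\Sigma$ of $\partial S_t$ encloses a bounded region. The interior of $S_t$ is connected, so it lies on one side of $\Sigma$. If it lay outside, then $f>t$ just inside $\Sigma$, and $f$ would have a local maximum in the enclosed region. So it lies inside every component. Two disjoint components cannot enclose each other, so there is only one.

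The flow maps $\Gamma_t\to\Gamma_{t'}$ tend to the identity in $C^1$ as $t'\to t$. They change the averages in Definition 3.4 by $o(1)$, uniformly over curves. This proves continuity of $\Lambda$.

Given a contour of height $t\le H$, let $z$ be a critical point whose value is closest to $t$. Let $y$ be a point of the contour farthest from $z$. By (2) and (5), $\Lambda\ge\|\nabla f(y)\|/\|y-z\|$. The point $y$ lies in the compact set
$$\{f\le H\}\cap\{|f-f(z)|\le|f-f(z')|\text{ for all critical }z'\}.$$
This set contains no critical point other than $z$, which is nondegenerate. Hence $\|\nabla f(y)\|\ge c\|y-z\|$ on it, and $\Lambda\ge c$.

Thus $J$ is finite. Differences $J(y,H)-J(x,H)$ are independent of large $H$, since high sublevel sets are connected. If $y$ is close to $x$, then $S_t(y)=S_t(x)$ for $t\ge f(x)+\delta$, so this difference is at most $2\delta/c$ in absolute value. This proves continuity of $U$. Above the critical values, $U$ is an increasing function of $f$, so its minimum is attained. ∎

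**Lemma A.2.** Fix a compact set $Q$ of regular points and $\varepsilon>0$. Let $s$ be uniform on the sphere. For all small $\alpha$, all $x\in Q$ and all unit $e$:

(a) $\mathbb P(|\gamma(x,s)|\le r)\le Cr$ for every $r>0$.

(b) If $e$ is tangent at $x$, then $\mathbb P(\|s-e\|\le\varepsilon,\ -\varepsilon\alpha\le\gamma(x,s)<0)\ge c\alpha$.

(c) If $\langle\nabla f(x),e\rangle\le0$, then $\mathbb P(\|s-e\|\le\varepsilon,\ \gamma(x,s)<0)\ge c$.

*Proof.* Uniformly on $Q$, $\gamma(x,\cdot)\to\langle\nabla f(x),\cdot\rangle$ in $C^1$ on the unit ball. Write $s=n\sin\theta+v\cos\theta$, with $n=\nabla f/\|\nabla f\|$ and $v$ a unit tangent vector. Then $v$ is uniform, and $\theta$ is independent of it with density proportional to $\cos^{d-2}\theta$.

On $|\theta|\le\pi/4$, the derivative $\partial_\theta\gamma$ lies between two positive constants, and $\gamma$ vanishes at an angle $\theta_0(v)=o(1)$. Outside this range, $|\gamma|\ge c$. This gives (a).

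For (b), take $\|v-e\|\le\varepsilon/2$ and $\theta$ in an interval of length $c\varepsilon\alpha$ just below $\theta_0(v)$. For (c), the $\varepsilon$-cap about $e$ contains a cap of fixed radius on which $\langle n,s\rangle\le-c$. ∎

**Lemma A.3 (Perceptron cycling, after [16]).** For every finite set $F$ in a Euclidean space there is $M$ with the following property. Any sequence $z_{k+1}=z_k+v_k$ with $v_k\in F$ and $\langle z_k,v_k\rangle\le1$ satisfies $\|z_k\|^2\le\|z_0\|^2+M$.

*Proof.* Induct on the dimension of the span of $F$, the case of dimension zero being trivial. By projecting, we may work in this span. Let $M'\ge0$ work for all subsets of smaller span.

For a unit vector $e$, choose a circular cone about $e$ on which $|\langle z,v\rangle|\ge c\|z\|$ for all $v\in F\setminus e^\perp$. Start at a point $z$ of large norm in a narrower cone. While the steps lie in $e^\perp$, the component along $e$ is constant and $\|z_k\|^2\le\|z\|^2+M'$. So $z_k$ stays in the wider cone, with $\|z_k\|\ge\|z\|/2$. The first step outside $e^\perp$, if there is one, therefore has $\langle z_k,v_k\rangle\le-c\|z\|/2$. It brings the norm below $\|z\|$.

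Finitely many narrower cones cover the space, so this holds whenever $\|z\|\ge R$, for some $R$. Put $R'=\max(\|z_0\|,R+\max_F\|v\|)$. From any point of norm at most $R'$, the squared norm stays at most $R'^2+M'$ until the norm is again at most $R'$. The claim follows. ∎

## Appendix B. Analysis under the uniform distribution

### B.1 Ascent bound of S2P

*Proof of Lemma 3.6.* Concatenating plans gives the triangle inequality for cost. By its definition, cost is lower semicontinuous in $y$. By a finite cover, a cost bound that holds at every point of a compact set gives plans with uniform constants on that set.

**Step 1: free moves.** Let $e$ be a smooth unit vector field with $\langle\nabla f,e\rangle\le0$, defined near a compact orbit segment of regular points. At each step, request the set in Lemma A.2(c) with $e=e(x_k)$. By Grönwall's inequality, the iterates track the orbit with error $\mathcal O(\varepsilon+\alpha+\text{initial error})$. This takes $\mathcal O(1/\alpha)$ steps, so it has cost zero.

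Every regular point has a *box*: a neighborhood charted onto a cube, with $f$ as the last coordinate. Normalized constant fields in the chart show that $\operatorname{cost}(x,y)=0$ whenever $x,y$ lie in one box and $f(y)\le f(x)$. Since contours are connected, movement within a contour is free.

The upward gradient flow from a point of $S_t$ either reaches $\Gamma_t$ or converges to a critical point. No critical point is a local maximum, so by the stable manifold theorem the second case occurs only on a null set. Reversing the flow, we reach a dense subset of $S_t$ from $\Gamma_t$ at zero cost. Lower semicontinuity gives (a). All orbits used lie in $S_t$, which gives the confinement claim.

**Step 2: climbing around a curve.** Let $\zeta$ be a closed curve of regular points in $\{f=t_0\}$ on which the mean of $q$ exceeds $\lambda>0$, and let $p\in\zeta$. We claim that
$$\operatorname{cost}(x,y)\le (f(y)-f(x))_+/\lambda\quad\text{for all }x,y\text{ in some neighborhood of }p.\tag{6}$$

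Choose $\varepsilon$ small, and then $\ell$ much smaller. Inscribe in $\zeta$ a polygon $p=p_0,\dots,p_m=p$ whose vertices include the corners, with side lengths $\ell_i\in[\ell,2\ell]$ and unit directions $w_i$. As $\ell\to0$, we have $\sum\ell_i\to|\zeta|$ and $\sum\ell_iq(p_i,w_i)\to\int_\zeta q$.

Suppose the current point $x'$ satisfies
$$\|x'-p_i\|\le10\varepsilon\ell,\qquad|f(x')-t_0|\le\ell^2.\tag{7}$$
The unit vector $w$ from $x'$ toward $p_{i+1}$ is $w_i+\mathcal O(\varepsilon)$. Taylor's formula gives $\langle\nabla f,w\rangle=\mathcal O(\ell)$ on the ball of radius $4\ell$ about $p_i$. So at each point of this ball there is a unit tangent $e$ with $\|e-w\|\le\varepsilon$.

Take $\lfloor\|p_{i+1}-x'\|/\alpha\rfloor$ steps, requesting the set in Lemma A.2(b) for this $e$. The steps stay in the ball and end within $6\varepsilon\ell+o(1)\le10\varepsilon\ell$ of $p_{i+1}$. Their number is $(1+\mathcal O(\varepsilon))\ell_i/\alpha$. By (1), each changes $f$ by $\frac{\alpha^2}2(q(p_i,w_i)+\mathcal O(\varepsilon))$.

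A full lap therefore has $n=\mathcal O(1/\alpha)$ steps, during which $f$ varies by $\mathcal O(\alpha)$. For small $\varepsilon$ and $\ell$, its net gain is at least $\lambda n\alpha^2/2$.

Let $Q$ be the closed ball of radius $10\varepsilon\ell$ about $p$, which we may assume lies in a box. Take $x_0$ and $y$ in $\operatorname{int}Q\cap\{|f-t_0|<\ell^2/2\}$. Start a new lap as long as $f<f(y)$. Condition (7) then holds at the start of every side. After at most
$$\frac{2(f(y)-f(x_0))_+}{\lambda\alpha^2}+\mathcal O(1/\alpha)$$
steps we are in the compact set $Q\cap\{f\ge f(y)\}$, from which $y$ is free. This proves (6).

**Step 3: crossing bands and critical levels.** By (a), the cost between two contours does not depend on the points chosen. Fix $\varepsilon>0$. By (6) and continuity of $\Lambda$, every height in a band has a neighborhood in which
$$\operatorname{cost}(\Gamma_r,\Gamma_{r'})\le(1+\varepsilon)\int_r^{r'}\frac{dt}{\Lambda(\Gamma_t)}\qquad(r<r').$$
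A fine subdivision gives this bound for the whole band. Then let $\varepsilon\to0$.

Now let $z$ be a critical point with $h=f(z)>f(x)$, and let $O$ be the component of $\{f<h\}$ containing $x$. Choose $p\in\overline O$ farthest from $z$. Then $f(p)=h$ and $p\ne z$, so $p$ is regular. Near $p$, the set $\overline O$ coincides with $\{f\le h\}$.

By (5), a short arc through $p$ in $\{f=h\}$, traversed in both directions, has positive mean $q$. Points near $p$ at heights $h\pm\delta$ lie on $\Gamma_{h\pm\delta}(x)$. By (6), the cost from $\Gamma_{h-\delta}(x)$ to $\Gamma_{h+\delta}(x)$ is $\mathcal O(\delta)$. Letting $\delta\to0$ proves (b) whenever $f(x)$ is a regular value.

**Step 4: other starting points.** If $x$ is a regular point on a critical level, descend slightly for free and use continuity of $J(\cdot,t)$ near $x$.

If $x$ is critical, fix a small $r$. While $\|x_k-x\|<r$, request $|\langle x_k-x,s_k\rangle|\le\alpha/4$, as in [12]. This set has measure at least $c\alpha$, and either sign raises $\|x_k-x\|^2$ by at least $\alpha^2/2$. At cost at most $r^2$, we reach the compact shell $r\le\|\cdot-x\|\le2r$, which consists of regular points. Apply (b) there and let $r\to0$. ∎

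### B.2 Drift bound of S2P

*Proof of Lemma 3.7.* Enlarge the band slightly, extending $\lambda$ so that $\lambda>\Lambda$ still holds.

**Step 1: a corrector.** Fix a contour $\Gamma=\Gamma_t$ and a point $o\in\Gamma$. Define
$$\phi_0(y)=\inf_\zeta\int_\zeta(\Lambda(\Gamma)-q),$$
over piecewise smooth unit-speed paths in $\Gamma$ from $o$ to $y$. The integral over every closed curve is nonnegative. Closing paths with a fixed return path shows that $\phi_0$ is finite.

Along any path $\zeta$ from $y$ to $y'$, we have $\phi_0(y')-\phi_0(y)\le\int_\zeta(\Lambda(\Gamma)-q)$. Hence $\phi_0$ is Lipschitz. Wherever it is differentiable,
$$q(y,u)+d\phi_0(y)[u]\le\Lambda(\Gamma)\quad\text{for all unit tangent }u.$$

This constraint is convex in $d\phi_0$ and continuous in $y$. Mollifying in charts and patching therefore gives a smooth function for which the left side is strictly below $\lambda(t)$. Extend it to a neighborhood of $\Gamma$. The strict inequality persists on nearby contours.

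Patch these functions with a partition of unity in the variable $f$, whose derivatives vanish on tangent vectors. We obtain a smooth $\phi$ on the enlarged band, and $\sigma\in(0,1/2)$, such that
$$q(x,u)+\langle\nabla\phi(x),u\rangle\le(1-2\sigma)\lambda(f(x))\quad\text{for all unit tangent }u.\tag{8}$$

**Step 2: an exponential moment.** Put $g=\psi(f+\alpha\phi/2)$. The chosen direction $u$ has $\gamma(x,u)=-|\gamma(x,s)|$. By (1) and the mean value theorem,
$$g(x+\alpha u)-g(x)=\frac{1+o(1)}{\lambda(f(x))}\Big[-\alpha|\gamma|+\frac{\alpha^2}2\big(q(x,u)+\langle\nabla\phi(x),u\rangle+o(1)\big)\Big].$$

For a large constant $M$, this is at most $-\alpha^2/2$ whenever $|\gamma|\ge M\alpha$. The complementary event has probability at most $CM\alpha$, by Lemma A.2(a). On that event $u$ is within $\mathcal O(\alpha)$ of a unit tangent vector, so (8) bounds the increment by $(1-\sigma)\alpha^2/2$. Since $e^{\beta\alpha^2/2}=1/\alpha$,
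$$\mathbb E\,e^{\beta(g(x+\alpha u)-g(x))}\le\alpha+CM\alpha^\sigma\le\tfrac12.\tag{9}$$

**Step 3: truncation.** Set $\Phi=\exp(\beta\min\{g_+,\psi(b)\})$, and extend it by its constant values inside and outside the enlarged band. The first two properties follow.

Inequality (4) is immediate where $\Phi$ is maximal, and where $\Phi=1$ within distance $\alpha$ of $x$. Every other $x$ is within $\mathcal O(\alpha)$ of the band, and (9) gives $P\Phi(x)\le1+\Phi(x)/2$. If $\Phi(x)\ge4$, then $P\Phi-\Phi\le-\Phi/4$. If $\Phi(x)<4$, then $x\in N$ for small $\alpha$, and $P\Phi-\Phi\le1$. ∎

### B.3 Exit time and long-run distribution of S2P

*Proof of Theorems 3.8 and 3.9.*

**Step 1: upper bound on the exit time.** By Lemmas 3.6(b) and A.1, every point of $\overline D$ reaches a fixed point of $\Gamma_{h+\delta}(x_0)$ at cost at most $W(D)+\mathcal O(\delta)$. By compactness and (3), every block of $\mathcal O(\alpha^{-2})$ steps produces an exit with conditional probability at least $e^{-\beta(W(D)+\mathcal O(\delta))}$. Hence $\mathbb E\tau_D<\infty$ for small $\alpha$, and
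$$\limsup\beta^{-1}\log\mathbb E\tau_D\le W(D).$$

**Step 2: limiting exponents.** Let $\nu$ be either $\mu$ or the Green measure $G(E)=\mathbb E\sum_{k<\tau_D}\mathbf 1_E(x_k)$. When $\nu=G$, all points and contours below are taken in $D$.

From any sequence $\alpha\to0$, extract a subsequence along which $-\beta^{-1}\log\nu(B)$ has a limit $i(B)\in(-\infty,\infty]$ for every rational open ball $B$. It suffices to prove both theorems along such subsequences. Put $I(x)=\sup_{B\ni x}i(B)$. This function is lower semicontinuous. Its definition and finite covers give, as in [20, Theorem 4.1.11],
$$\liminf\beta^{-1}\log\nu(O)\ge-\inf_OI,\qquad\limsup\beta^{-1}\log\nu(Q)\le-\inf_QI\tag{10}$$
for open $O$ and compact $Q$.

Suppose that from every point of $A$, the chain hits $B$ within $n=\mathcal O(\alpha^{-2})$ steps with probability at least $p$. Summing over starting times gives
$$p\,\mu(A)\le(n+1)\big(\mu(B)+n/K\big).$$
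If these paths stay in $D$, it also gives $p\,G(A)\le(n+1)G(B)$. Recall that $\beta^{-1}\log K\to\infty$. By Lemma 3.6(a), for both measures $I$ is constant on each contour, and
$$I(y)\le I(\Gamma_t)\quad\text{for }y\in S_t.\tag{11}$$
For $\nu=\mu$, Lemma 3.6(b) also gives
$$I(\Gamma_t(y))\le I(y)+J(y,t)\quad\text{for regular }t>f(y).\tag{12}$$

**Step 3: the reverse inequality.** Take $\Phi$ from Lemma 3.7. Telescoping yields
$$\int(P\Phi-\Phi)\,d\mu\ge-\frac{e^{\beta\psi(b)}}K,\qquad\int(P\Phi-\Phi)\,dG=e^{\beta\psi(b)}-\Phi(x_0)\ge0.\tag{13}$$
For the second identity, we used that $\Phi$ is maximal outside $D$.

Let $a<t<b$, and let $B$ be a small rational ball meeting $\Gamma_t$. Integrating (4) gives
$$\tfrac14e^{\beta(\psi(t)-\varepsilon)}\nu(B)\le\nu(N)+e^{\beta\psi(b)}/K,$$
where the last term is absent for $G$. By (10), $I(\Gamma_t)\ge\psi(t)-\varepsilon+\inf_{\overline N}I$. Shrink $N$ to $\Gamma_a$, let $\varepsilon\to0$, and let $\lambda$ decrease to $\Lambda$. This gives
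$$I(\Gamma_t)\ge I(\Gamma_a)+\int_a^t\frac{dr}{\Lambda(\Gamma_r)}.$$
Add these inequalities over bands, using (11) at the bottom and across the finitely many critical levels. For both measures,
$$I(\Gamma_t(y))\ge I(y)+J(y,t)\quad\text{for regular }t>f(y).\tag{14}$$

**Step 4: lower bound on the exit time.** Take $\nu=G$ and $y\in D$. Choose $\max(f(x_0),f(y))<a<b<h$ with no critical value in $[a,h)$. Then $\Gamma_a(y)=\Gamma_a(x_0)$, and $\Phi(x_0)=1$ for the corresponding band.

By (4) and (13), $G(N)\ge1$ for every neighborhood $N$ of $\Gamma_a$ and all small $\alpha$. Thus $I(\Gamma_a)\le0$, and (14) gives $I(y)\le-J(y,a)$. Since $\mathbb E\tau_D=G(D)$, (10) gives
$$\liminf\beta^{-1}\log\mathbb E\tau_D\ge J(y,a).$$
Letting $a\uparrow h$ and taking the supremum over $y$ proves Theorem 3.8.

**Step 5: the long run.** Take $\nu=\mu$. By (12) and (14) with large $t$, we have $I=U+m$ for a constant $m\in[0,\infty]$. It remains to control the mass at infinity.

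Assumption 3.2 and Grönwall's inequality give
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\|\,e^{L_1\|y-x\|}.$$
Take $b>f(x_0)$ large. Uniformly on $\{f\ge b\}$, both $\gamma(x,u)$ and $(f(x+\alpha u)-f(x))/\alpha$ equal $\langle\nabla f(x),u\rangle+o(1)\|\nabla f(x)\|$. Hence $Pf-f\le-c\alpha$ there.

For $\Psi=(f-b)_+$, it follows that
$$P\Psi-\Psi\le C\alpha\mathbf 1_{\{|f-b|\le1\}}-c\alpha\mathbf 1_{\{f>b+1\}}.$$
The integral of the left side against $\mu$ is $\mathbb E\Psi(x_K)/K\ge0$. Therefore
$$\mu\{f>b+1\}\le C\mu\{|f-b|\le1\}.\tag{15}$$
So a fixed compact set has mass bounded away from zero, and (10) forces $m=0$.

This proves the lower bound, and the upper bound for compact sets. For an unbounded closed set $E$, pick $y\in E$ above all critical values, and take $b\ge f(y)+1$ large. Then $U\ge U(y)\ge\inf_EU$ on $\{|f-b|\le1\}$. Apply (10) to this set and to $E\cap\{f\le b+1\}$, and use (15). ∎

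### B.4 Width bounds

*Proof of Proposition 3.10.* Fix $x\in D$.

(a) Let $\Pi$ be the projection and $z$ the center of the disc. The function $R(t)=\max_{S_t(x)}\|\Pi(\cdot-z)\|$ is nondecreasing. At a regular height, let $y$ attain the maximum. Moving from $y$ along the normal shows that the lower right derivative of $R(t)$ is at least $1/\|\nabla f(y)\|$. By (2) and (5), $(R(t)^2/2)'\ge1/\Lambda(\Gamma_t)$ almost everywhere. Integration gives $J(x,h)\le R^2/2$.

(b) The contour is a simple closed curve. Its signed curvature is $k=\nabla^2f[u,u]/\|\nabla f\|$, with $u$ the unit tangent. By the coarea formula and (2),
$$\frac d{dt}\operatorname{area}(S_t)=\oint_{\Gamma_t}\frac{1}{\|\nabla f\|}\ge\frac1{\Lambda(\Gamma_t)}\oint_{\Gamma_t}k=\frac{2\pi}{\Lambda(\Gamma_t)}.$$
Integration proves the bound. For $f=\|x\|^2/2$ we have $\Lambda=1$, which gives equality in both parts. ∎

## Appendix C. Analysis under the normal and Rademacher distributions

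### C.1 Exit time under normal directions

*Proof of Theorem 3.12.*

**Upper bound.** Define $\operatorname{cost}'$ as we defined cost, but now require that $B$ be hit within $\mathcal O(1/\alpha)$ steps with probability at least $e^{-a/\alpha^2}$. The triangle inequality and uniformity on compact sets hold as before.

Run the plans of Appendix B.1 with $\kappa=0$ and step size $\xi=\sqrt\alpha$. At each step, first request $\alpha\|s_k\|\in[\xi,\xi+\alpha^2]$. Then request the direction appropriate to that length, which is also the probe radius. The direction is uniform and independent of the length. The estimates in Appendix B.1 allow step lengths $\xi(1+o(1))$, so they still apply.

Each combined request has probability at least $\exp(-(1+o(1))/(2\alpha))$. A plan of $2a/\xi^2$ steps thus succeeds with probability at least $\exp(-(a+o(1))/\alpha^2)$. So Lemma 3.6(b) holds for $\operatorname{cost}'$. In particular:

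- $\operatorname{cost}'(x,x')\to0$ as $x'\to x$.
- $\operatorname{cost}'(x,x^\star)=0$ for $x\in\overline D$, because $x^\star\in S_t(x)$ for every $t>f(x)$.

Now let $y,y'$ be an admissible step. Since $w=2y-y'$ is not a local maximum, there are points $w'$ arbitrarily near $w$ with $f(w')>f(y')$. Put $\tilde y=(w'+y')/2$. From points near $\tilde y$, every proposal landing near $y'$ is accepted. The normal density gives $\operatorname{cost}'(\tilde y,y')\le\|y'-\tilde y\|^2/2$. Letting $w'\to w$, we obtain
$$\operatorname{cost}'(y,y')\le\|y'-y\|^2/2.$$

Every point outside $D$ is a limit of points outside $\overline D$. Concatenating these moves and arguing as in Step 1 of Appendix B.3 gives
$$\limsup\alpha^2\log\mathbb E\tau_D\le\min\{W_{\mathcal N},W(D)\}.\tag{16}$$

**Lower bound.** Let $\tilde f=f$ on $D$ and $\tilde f=h$ elsewhere. There is $C_0$ such that every admissible step $v$ from $x\in D$ satisfies
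$$\tilde f(x+v)-\tilde f(x)\le-|\langle\nabla f(x),v\rangle|+C_0\|v\|^2.\tag{17}$$
For $\|v\|\ge1$, this follows from boundedness. For $\|v\|\le1$, let $L$ bound the Hessian within distance one of $D$. Admissibility gives $\langle\nabla f(x),v\rangle\le L\|v\|^2/2$, and Taylor's formula proves (17) if $x+v\in D$. Otherwise $f(x+rv)=h$ for some $r\in(0,1]$. This forces $|\langle\nabla f(x),v\rangle|\le L\|v\|^2/2$ and $h-f(x)\le L\|v\|^2$, which again proves (17).

Summing (17) up to the first exit gives $V(y)\ge(h-f(y))/(2C_0)$ on $D$. Hence $W_{\mathcal N}>0$.

The function $V$ is bounded, since one long step leaves $D$. It is Borel, since the infimum over chains of each fixed length is lower semicontinuous. It also satisfies $V(x)\le\|v\|^2/2+V(x+v)$ for admissible $v$. For small $\delta>0$, set
$$\Phi=\exp\Big(\frac{-(1-3\delta)V+\delta(\tilde f-h)/C_0}{\alpha^2}\Big).$$
By (17), for $x\in D$,
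$$\frac{P\Phi(x)}{\Phi(x)}\le\mathbb E\exp\Big(\frac{(1-\delta)\|s\|^2}2-\frac{\delta|\langle\nabla f(x),s\rangle|}{C_0\alpha}\Big)\le\delta^{-d/2}.$$

Choose a ball $A\subset D$ about $x^\star$ on which $V\ge W_{\mathcal N}-\delta$. On $D\setminus A$ the gradient is bounded away from zero. By rotation invariance and dominated convergence, $P\Phi\le\Phi$ there for small $\alpha$. Since $\Phi=1$ outside $D$, telescoping gives
$$1\le\big(1+\delta^{-d/2}\,\mathbb E\tau_D\big)\sup_A\Phi\le\big(1+\delta^{-d/2}\,\mathbb E\tau_D\big)\,e^{-(1-3\delta)(W_{\mathcal N}-\delta)/\alpha^2}.$$
Thus $\liminf\alpha^2\log\mathbb E\tau_D\ge W_{\mathcal N}$. With (16), this proves the limit and the inequality $W_{\mathcal N}\le W(D)$.

Finally, let $f$ be quadratic with largest Hessian eigenvalue $\lambda_1$. Admissibility then means $\langle\nabla f(x),v\rangle\le0$, so a step gains at most $\lambda_1\|v\|^2/2$. Hence $W_{\mathcal N}\ge(h-f(x^\star))/\lambda_1=W(D)$. ∎

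### C.2 Trapping under Rademacher directions

*Proof of Theorem 3.13.* Let $\mathbf H=\nabla^2f(x^\star)\succ0$ and $z_k=(x_k-x^\star)/\alpha$. Take $M$ from Lemma A.3 for $F=\{\pm1\}^d$ and the inner product defined by $\mathbf H$. Whenever $z_k^T\mathbf Hz_k\le M$, the chosen direction satisfies
$$0\ge\frac{f(x_k+\alpha u_k)-f(x_k-\alpha u_k)}{2\alpha^2}=z_k^T\mathbf Hu_k+\mathcal O(\alpha),$$
with a constant independent of $k$. For small $\alpha$, this gives $z_k^T\mathbf Hu_k\le1$. Since $z_0=0$ and $z_{k+1}=z_k+u_k$, Lemma A.3 and induction give $z_k^T\mathbf Hz_k\le M$ for every $k$. ∎
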